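\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\hat{\mathcal{J}}}
\newcommand{\nc}{\overline{\pi}_n}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\diam}{\operatorname{diam}}

\title{Finite-Sample Coverage of Optimal Transport Confidence Regions with Continuous and Data-Driven Sources}
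\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Confidence sets can be built by transporting a source distribution onto $m$ replicates of an estimation error. Valvason, del Barrio and Sperlich bound the non-coverage probability of such sets on the real line, for a fixed atomic source and under density and tail conditions. We prove a bound that holds in every dimension, for every sampling distribution and for every compactly supported source, atomic or not. It consists of a dimension-free term of order $m^{-1/2}$ and the observed fraction of replicates on the boundary of the region. The second term cannot be dropped, but calibrating the region on the same replicates removes it. This gives the nominal level and a Chernoff bound without sample splitting. The source may also be fitted to the replicates over certain infinite-dimensional classes, at no cost in the bounds. The proof combines a maximum principle for Kantorovich potentials with the set-pair inequality of Bollob\'as.
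\end{abstract}

\section{Introduction}

To construct a confidence set for $\theta_0\in\R^d$, one needs a set that contains the error $\vartheta_n=r_n(\hat\theta_n-\theta_0)$ with prescribed probability. Often the law $P_n$ of $\vartheta_n$ is accessible only through replicates $Y_1,\dots,Y_m$. The set must then be learned from their empirical measure $\hat P_n$, and the question is how much coverage this costs.

\citet{vds} use optimal transport (OT) for this purpose. They fix a source $Q=\sum_{i=1}^Mq_i\delta_{x_i}$ on the line and an admissible set $\C$ with $Q(\C)\ge1-\alpha$. They transport $Q$ to $\hat P_n$ and take the image $\J$ of $\C$ under the subdifferential of the optimal potential. For replicates with law $P_n$, their main finite-sample result (Theorem~3.3 there) states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
P_n(\J^c)\le\alpha+\sum_{x_i\in\C}q_i\Big(2e^{-mf_{\min}^2g_i^2/2}+A(g_i)\Big)+\sqrt{2\ln(1/\delta)\sum_{i=1}^Mq_i^2}.
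\end{equation}
Here $f_{\min}$ is a lower bound on the density of $P_n$, the $g_i$ are gaps between its quantiles, and $A$ depends on its tails. The authors set data-driven sources aside in their Remark~3.5. In their conclusion they ask for a multivariate theory that covers both discrete and absolutely continuous sources.

We give such a theory for the non-coverage probability. Let $\hat B$ be the number of replicates that lie in the image of $\C$ and also in the image of its complement. Theorem~\ref{th:main} shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
P_n(\J^c)\le\alpha+\frac{\hat B+1}{m+1}+\sqrt{\frac{2\ln(1/\delta)}{m+1}}.
\end{equation}
This holds for every $d$, every $P_n$, every compactly supported $Q$ and every continuous cost, and the right-hand side is observable. If $P_n$ has a density and the cost is quadratic, then $\hat B\le2$ for intervals on the line, and $\hat B\le M-1$ for $M$ atoms in any dimension. Over-coverage obeys the same bound.

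The theorem also allows two data-driven choices. First, $\C$ may be calibrated on the replicates. The non-coverage probability then has mean at most $\alpha$ and the Chernoff bound of a binomial proportion, with no boundary term. Second, $Q$ may be fitted to the replicates, for example by minimizing the transport cost plus a Kullback--Leibler penalty over all probability measures on a compact set.

\paragraph{Related Works}
On the line, $\J$ is an interval between order statistics, and its content has a Beta law \citep{wilks}. We claim nothing new for that case, which serves here as a benchmark. For $d\ge2$, OT quantiles were introduced by \citet{cghh} and \citet{hallin}. Rates and limit laws under regularity conditions are given by \citet{ghosal} and \citet{gms}, among others. For atomic sources one can use uniform convergence over all potentials, as \citet{hsu} do for market prices. The factor in front of $m^{-1/2}$ then grows with $M$, and nothing is obtained for a continuous source.

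Distribution-free guarantees have been obtained by changing the procedure. \citet{thurin} and \citet{klein} fit the transport on one part of the sample and calibrate on another. \citet{ndiaye} adds the candidate point to the sample, matches the result to $m+1$ reference points, and obtains coverage on average over the sample; see also \citet{zhang}. Our bounds concern the plain transport from $Q$ to $\hat P_n$ and hold with high probability. We know of no earlier distribution-free bound of this kind for a continuous or fitted source.

The tools have several origins. Bounding moments by counting left-out subsets is familiar from random sampling in optimization \citep{gw,cg08,cg23}. There the solution is determined by the points that are counted. Here it depends on all replicates, and we use the inequalities of \citet{bollobas}, \citet{frankl} and \citet{kalai} instead. Their hypotheses are verified by a lattice argument in the manner of \citet{topkis}. Submodularity has been used to compare Kantorovich potentials by \citet{leger}. Our contribution is the exchange property in Lemma~\ref{lem:exchange} and its link to set pairs.

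Section~\ref{sec:ot} defines the regions. Section~\ref{sec:cov} treats their large-sample behavior and then proves the finite-sample bounds. Section~\ref{sec:choices} discusses the boundary term and the choice of the source. Section~\ref{sec:examples} tests the bounds on explicit examples, and Section~\ref{sec:concl} lists open points. Proofs of the lemmas are in the Appendix.

\section{The Transport Problem and Its Confidence Regions}\label{sec:ot}

\subsection{Optimal Transport with a Fixed or Fitted Source}

Let $\X$ be a compact metric space, $\Y$ a Polish space, and $c:\X\times\Y\to\R$ a continuous cost. For $\psi\in C(\X)$, $y\in\Y$ and $A\subset\X$, put
\begin{gather*}
\psi^c(y)=\min_{x\in\X}\{c(x,y)+\psi(x)\},\qquad
D_\psi(y)=\operatorname*{arg\,min}_{x\in\X}\{c(x,y)+\psi(x)\},\\
\partial\psi(A)=\{y\in\Y:D_\psi(y)\cap A\ne\emptyset\}.
\end{gather*}
The \emph{cell} $D_\psi(y)$ is nonempty and compact. By Kantorovich duality \citep[Theorem~1.3]{villani}, the cost of transporting $Q$ to $\hat P_n=m^{-1}\sum_j\delta_{Y_j}$ is
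\begin{equation}\label{eq:kant}
W_c(Q,\hat P_n)=\sup_{\psi\in C(\X)}\Big\{\frac1m\sum_{j=1}^m\psi^c(Y_j)-\int\psi\,dQ\Big\}.
\end{equation}
The \emph{quadratic case} is $\X\subset\Y=\R^d$ with $c(x,y)=|x-y|^2/2$. There we write $\varphi=\psi+|\cdot|^2/2$ on $\X$ and $\varphi=\infty$ elsewhere, so that $\partial\psi(A)$ is the union of the ordinary subdifferentials of $\varphi$ over $A$.

To treat fixed and fitted sources together, let $H:\mathcal P(\X)\to[0,\infty]$ be convex, weakly lower semicontinuous and not identically infinite. The source is
\begin{equation}\label{eq:source}
\hat Q\in\operatorname*{arg\,min}_{Q\in\mathcal P(\X)}\{W_c(Q,\hat P_n)+H(Q)\}.
\end{equation}
The dual problem is to minimize
\begin{equation}\label{eq:dual}
F(\psi)=\Lambda(\psi)-\frac1m\sum_{j=1}^m\psi^c(Y_j),\qquad
\Lambda(\psi)=\sup_{Q\in\mathcal P(\X)}\Big\{\int\psi\,dQ-H(Q)\Big\}.
\end{equation}
The functional $F$ is continuous and is unchanged when a constant is added to $\psi$.

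\begin{definition}[Regular Penalty]
We call $H$ \emph{regular} if $\Lambda(\psi)<\Lambda(\chi)$ whenever $\psi\le\chi$ and $\psi\neq\chi$, and if
\begin{equation}\label{eq:submod}
\Lambda(\psi\wedge\chi)+\Lambda(\psi\vee\chi)\le\Lambda(\psi)+\Lambda(\chi)\qquad\text{for all }\psi,\chi\in C(\X).
\end{equation}
\end{definition}

Every \emph{fixed source} $Q$ with compact support is included. Take $\X=\operatorname{supp}Q$, and let $H$ be zero at $Q$ and infinite elsewhere. Then $\hat Q=Q$ and $\Lambda(\psi)=\int\psi\,dQ$, so $H$ is regular. Section~\ref{sec:fitted} gives examples in which $\hat Q$ depends on the replicates.

\begin{lemma}[Smallest Potential]\label{lem:potential}
Let $H$ be regular and fix $x_0\in\X$. Among the minimizers of $F$ that vanish at $x_0$ there is a pointwise smallest one, $\hat\psi$. It is a Borel function of the replicates, and it attains the supremum in \eqref{eq:kant} for every solution $\hat Q$ of \eqref{eq:source}. The cells $D_j=D_{\hat\psi}(Y_j)$ satisfy
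\begin{equation}\label{eq:mass}
\#\{j:D_j\subset A\}\le m\,\hat Q(A)\qquad\text{for every Borel set }A\subset\X.
\end{equation}
\end{lemma}

We always use this potential. The convention matters only when the optimal potential is not unique up to constants.

\subsection{Confidence Regions and Their Calibration}

For a closed set $\C\subset\X$, with $\C^c=\X\setminus\C$, define the region and its \emph{boundary count} by
\[
\J(\C)=\partial\hat\psi(\C),\qquad
\hat B(\C)=\#\{j:D_j\text{ meets both }\C\text{ and }\C^c\}.
\]
When $\Y=\R^d$, the confidence region for $\theta_0$ is $\hat{\mathcal I}(\C)=\hat\theta_n-r_n^{-1}\J(\C)$.

\begin{remark}\label{rem:line}
Take the quadratic case with $d=1$, a fixed source with atoms $x_1<\dots<x_M$, and $x_0=x_1$. Put $V_i=q_1+\dots+q_i$. The optimal potentials $\varphi$ are the convex ones whose slope between $x_i$ and $x_{i+1}$ is a $V_i$-quantile of $\hat P_n$. The smallest has slopes $\hat F_n^{-1}(V_i)$, where $\hat F_n$ is the empirical distribution function. For $\C=\{x_a,\dots,x_b\}$ with $1<a\le b<M$ we get
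\[
\J(\C)=[\hat F_n^{-1}(V_{a-1}),\hat F_n^{-1}(V_b)],
\]
the interval of \citet{vds}. If $a=1$ or $b=M$, the corresponding end is infinite. For other sets $\C$, taking the convex hull as they do amounts to filling the gaps in $\C$.
\end{remark}

For the calibration, fix a continuous $s:\X\to\R$ and put $\C_r=\{s\le r\}$. The choice $s(x)=|x|$ gives center-outward regions. Give each replicate the largest value of $s$ on its cell,
\[
S_j=\max_{x\in D_j}s(x),
\]
and sort these scores as $S_{[1]}\ge\dots\ge S_{[m]}$. For $1/(m+1)\le\alpha<1$, the \emph{calibrated set} is
\[
\hat\C_\alpha=\C_{\hat r_\alpha},\qquad \hat r_\alpha=S_{[\lfloor\alpha(m+1)\rfloor]}.
\]
One transport problem is solved, and the same replicates serve for fitting and calibration.

\section{Coverage of the Empirical Confidence Regions}\label{sec:cov}

\paragraph{Assumptions}
The finite-sample results use \ref{A1} and \ref{A2}. The large-sample result uses \ref{A3} instead.

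\begin{assumption}[Source]\label{A1}
The penalty $H$ is regular. It is nonrandom, as are $\X$, $c$, $s$ and $x_0$.
\end{assumption}

\begin{assumption}[Replicates]\label{A2}
$Y_1,\dots,Y_m$ are i.i.d.\ with an arbitrary law $P_n$ on $\Y$.
\end{assumption}

\begin{assumption}[Weak Convergence]\label{A3}
We are in the quadratic case with a fixed source $Q$. As $n\to\infty$, the law of $\vartheta_n$ converges weakly to $P_\infty$, and so does $\hat P_n$ in probability. The law $P_\infty$ has a density that is positive on an open convex set $O$ and zero elsewhere.
\end{assumption}

We study the random variable
\[
\nc(\C)=P_n\big(\J(\C)^c\big).
\]

\begin{remark}
If the replicates are independent of $\vartheta_n$, then $\nc(\C)$ is the probability of non-coverage given the replicates. As in \eqref{eq:old}, the replicates are taken to have the law of $\vartheta_n$. For bootstrap replicates with conditional law $P_n^*$, our finite-sample results apply given the data and bound $P_n^*(\J(\C)^c)$. They do not control the error of the bootstrap approximation itself.
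\end{remark}

\subsection{Large-Sample Behavior}

We first check that the boundary term vanishes in the limit and that calibration is not asymptotically conservative. The proof is a standard stability argument. It allows any dependence between $\vartheta_n$ and the replicates.

\begin{theorem}[Asymptotic Exactness]\label{th:asym}
Assume \ref{A3}. If $\C$ is closed and its boundary relative to $\X$ is $Q$-null, then $\hat B(\C)/m\to0$ in probability. If $G(r)=Q(s\le r)$ is continuous, then $\PP(\theta_0\in\hat{\mathcal I}(\hat\C_\alpha))\to1-\alpha$.
\end{theorem}

\begin{proof}
By passing to subsequences we may assume that $\hat P_n\to P_\infty$ almost surely. This forces $m\to\infty$. Let $u_n(y)=\max_{x\in\X}\{\langle x,y\rangle-\hat\varphi(x)\}$, shifted to vanish at a fixed point of $O$. These functions are convex, share a Lipschitz constant, and satisfy $D_{\hat\psi}(y)\subset\partial u_n(y)$. They therefore lie in a compact set for locally uniform convergence. Note also that the relation $x\in\partial u(y)$ is closed in $(u,x,y)$.

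Fix a realization. If $u_n\to u$ along a subsequence, every limit of the optimal couplings is concentrated on $\{x\in\partial u(y)\}$, so $\nabla u$ pushes $P_\infty$ to $Q$. For an absolutely continuous $P_\infty$, a gradient of a convex function with this property is unique $P_\infty$-a.e.\ \citep{mccann}. Hence all limits $u$ agree on $O$ with one nonrandom function $u_\infty$. It follows that, for any $x_j,x_j'\in D_j$, the empirical measure of the triples $(x_j,x_j',Y_j)$ converges to the law of $(\nabla u_\infty(Y),\nabla u_\infty(Y),Y)$, where $Y\sim P_\infty$.

Choose $x_j\in\C$ and $x_j'\in\C^c$ whenever possible. The closed set $\C\times\overline{\C^c}\times\R^d$ has limiting mass zero, which gives the first claim.

Next choose $x_j$ with $s(x_j)=S_j$. The empirical distribution function of the scores converges uniformly to $G$, so $G(\hat r_\alpha)\to1-\alpha$. Let $\xi_n$ be a measurably chosen minimizer of $s$ on $D_{\hat\psi}(\vartheta_n)$. The triples $(u_n,\xi_n,\vartheta_n)$ are tight, and every limit in law $(u,\xi,\vartheta)$ has $\xi=\nabla u_\infty(\vartheta)\sim Q$. Thus $G(s(\xi_n))$ is asymptotically uniform. The coverage event $\{s(\xi_n)\le\hat r_\alpha\}$ lies between $\{G(s(\xi_n))<G(\hat r_\alpha)\}$ and $\{G(s(\xi_n))\le G(\hat r_\alpha)\}$, and both probabilities tend to $1-\alpha$.
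\end{proof}

\subsection{Finite-Sample Bounds}

Replacing some replicates by new ones can move every cell. The next lemma says that at least one new point keeps the whole cell it had before it entered the sample.

\begin{lemma}[Exchange Property]\label{lem:exchange}
Assume \ref{A1}. Let $(y_i)$ be a finite family in $\Y$, and let $I\ne I'$ be index sets of size $m$. Let $\psi$ and $\psi'$ be the smallest potentials for $(y_i)_{i\in I}$ and $(y_i)_{i\in I'}$. Then there is an $i\in I'\setminus I$ with
\[
D_\psi(y_i)\subset D_{\psi'}(y_i).
\]
\end{lemma}

We combine it with two known inequalities.

\begin{lemma}[Set Pairs]\label{lem:pairs}
Let $(U_p,T_p)$, $p=1,\dots,N$, be pairs of finite sets with $|U_p|=k$ and $U_p\cap T_p=\emptyset$.
\begin{enumerate}
\item \citep{bollobas} If $U_p\cap T_q\neq\emptyset$ for all $p\ne q$, then $\sum_p\binom{|T_p|+k}{k}^{-1}\le1$.
\item \citep{frankl,kalai} If $U_p\cap T_q\ne\emptyset$ for all $p<q$, and $|T_p|\le K$ for all $p$, then $N\le\binom{K+k}{k}$.
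\end{enumerate}
\end{lemma}

For $A\subset\X$ open or closed, we compare the true mass of its image with the number of replicates in that image:
\[
Z(A)=P_n\big(\partial\hat\psi(A)\big),\qquad \hat K(A)=\#\{j:Y_j\in\partial\hat\psi(A)\}.
\]
For integers $K\ge0$ and $k\geq1$, put
\[
\mu_k(K)=\binom{K+k}{k}\Big/\binom{m+k}{k}=\prod_{l=1}^k\frac{K+l}{m+l}.
\]
For $K<m$ this is the $k$th moment of the $\mathrm{Beta}(K+1,m-K)$ law.

\begin{theorem}[Moment Bounds]\label{th:moments}
Assume \ref{A1} and \ref{A2}, and let $k\ge1$ be an integer.
\begin{enumerate}
\item If $A$ is a fixed open or closed set, then $\E\big[Z(A)^k/\mu_k(\hat K(A))\big]\le1$.
\item Let $A=\{s>\hat r\}$, where $\hat r$ is any Borel function of the replicates. If $\hat K(A)\le K$ almost surely for a fixed integer $K$, then $\E[Z(A)^k]\le\mu_k(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y_1,\dots,Y_{m+k}$ be i.i.d.\ with law $P_n$. For each $U\subset\{1,\dots,m+k\}$ of size $k$, apply the construction to the $m$ points $(Y_j)_{j\notin U}$, in the order of their indices. This gives a potential $\psi_U$ and a set $A_U$, with $A_U=A$ in part~1. Put
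\[
T_U=\{j\notin U:Y_j\in\partial\psi_U(A_U)\}.
\]
Call $U$ \emph{captured} if $Y_i\in\partial\psi_U(A_U)$ for all $i\in U$. Conditioning on $(Y_j)_{j\notin U}$ shows that, for any function $w\ge0$,
\begin{equation}\label{eq:ghost}
\E\sum_{U\text{ captured}}w(|T_U|)=\binom{m+k}{k}\,\E\big[Z(A)^k\,w(\hat K(A))\big].
\end{equation}

Let $U$ be captured, and let $U'\ne U$ satisfy $A_U\subset A_{U'}$. Apply Lemma~\ref{lem:exchange} to the complements of $U$ and $U'$. It gives an $i\in U\setminus U'$ with $D_{\psi_U}(Y_i)\subset D_{\psi_{U'}}(Y_i)$. The smaller cell meets $A_U$, because $U$ is captured. So the larger cell meets $A_{U'}$, that is, $i\in T_{U'}$. Therefore
\begin{equation}\label{eq:cross}
U\cap T_{U'}\neq\emptyset,\qquad\text{whereas}\qquad U\cap T_U=\emptyset .
\end{equation}

In part~1, \eqref{eq:cross} holds for all distinct captured sets. By Lemma~\ref{lem:pairs}(1), the sum in \eqref{eq:ghost} is at most one for $w(K)=\binom{K+k}{k}^{-1}$. This is the claim.

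In part~2, list the captured sets in order of nonincreasing threshold. The sets $A_U$ then increase along the list, so \eqref{eq:cross} holds whenever $U$ precedes $U'$. By Lemma~\ref{lem:pairs}(2), there are almost surely at most $\binom{K+k}{k}$ captured sets. Now take $w=1$ in \eqref{eq:ghost}.
\end{proof}

To pass from moments to tails, write $\kl(a,t)=a\ln\frac at+(1-a)\ln\frac{1-a}{1-t}$ and
\[
\varepsilon(a,\delta)=\min\Big\{\sqrt{\ell/2},\ \sqrt{2a\ell}+2\ell\Big\},\qquad \ell=\frac{\ln(1/\delta)}{m+1}.
\]

\begin{lemma}\label{lem:tail}
Let $Z\in[0,1]$ satisfy $\E Z^k\le\mu_k(K)$ for all $k\ge1$, and let $(K+1)/(m+1)\le a<1$. Then $\E Z\le a$, and $\PP(Z\ge t)\le e^{-(m+1)\kl(a,t)}$ for $a<t<1$. In particular, $Z\le a+\varepsilon(a,\delta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{theorem}[Bounds on the Non-Coverage Probability]\label{th:main}
Assume \ref{A1} and \ref{A2}, and let $m\ge1$ and $\delta\in(0,1)$.
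\begin{enumerate}
\item For every fixed closed set $\C$, each of the two inequalities
\[
\pm\big(\nc(\C)-\hat Q(\C^c)\big)\le\frac{\hat B(\C)+1}{m+1}+\sqrt{\frac{2\ln(1/\delta)}{m+1}}
\]
holds with probability at least $1-\delta$.
\item For $1/(m+1)\le\alpha<t<1$, the calibrated set satisfies
\[
\E\big[\nc(\hat\C_\alpha)\big]\le\alpha,\qquad
\PP\big(\nc(\hat\C_\alpha)\ge t\big)\le e^{-(m+1)\kl(\alpha,t)}.
\]
In particular, $\nc(\hat\C_\alpha)\le\alpha+\varepsilon(\alpha,\delta)$ with probability at least $1-\delta$.
\item With probability at least $1-\delta$, simultaneously for all $r\in\R$,
\[
\nc(\C_r)\le\hat Q(\C_r^c)+\frac{\hat B(\C_r)+1}{m+1}+\sqrt{\frac{\ln(m/\delta)}{2(m+1)}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Cells are nonempty, so $\J(\C)^c\subset\partial\hat\psi(\C^c)$. A cell that meets $\C$ either lies in $\C$ or is counted by $\hat B(\C)$, and likewise for $\C^c$. With \eqref{eq:mass} this gives
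\begin{gather}
1-Z(\C)=\nc(\C)\le Z(\C^c),\label{eq:sandwich}\\
\hat K(A)\le m\,\hat Q(A)+\hat B(\C)\qquad\text{for }A\in\{\C,\C^c\}.\label{eq:count}
\end{gather}

\emph{Part 1.} Let $A\in\{\C,\C^c\}$ and $L=\ln(1/\delta)$. By Theorem~\ref{th:moments}(1) and Markov's inequality, $Z(A)e^{-L/k}\le\mu_k(\hat K(A))^{1/k}$ with probability at least $1-\delta$. The left side is at least $Z(A)-L/k$. By the arithmetic--geometric mean inequality, the right side is at most
\[
\frac1k\sum_{l=1}^k\frac{\hat K(A)+l}{m+1}=\frac{\hat K(A)+1}{m+1}+\frac{k-1}{2(m+1)}.
\]
The choice $k=\lceil\sqrt{2L(m+1)}\,\rceil$ yields
\[
Z(A)\le\frac{\hat K(A)+1}{m+1}+\sqrt{\frac{2L}{m+1}}.
\]
By \eqref{eq:sandwich} and \eqref{eq:count}, taking $A=\C^c$ gives the upper bound on $\nc(\C)$, and taking $A=\C$ gives the lower bound.

\emph{Part 2.} We have $\hat K(\{s>r\})=\#\{j:S_j>r\}$. So for $0\le K<m$, the set $A_K=\{s>S_{[K+1]}\}$ satisfies $\hat K(A_K)\le K$. By Theorem~\ref{th:moments}(2), Lemma~\ref{lem:tail} applies to $Z(A_K)$. For $K=\lfloor\alpha(m+1)\rfloor-1$ we have $A_K=\hat\C_\alpha^c$ and may take $a=\alpha$. Conclude with \eqref{eq:sandwich}.

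\emph{Part 3.} By Lemma~\ref{lem:tail} and a union bound, with probability at least $1-\delta$,
\[
Z(A_K)\le\frac{K+1}{m+1}+\sqrt{\frac{\ln(m/\delta)}{2(m+1)}}\qquad\text{for all }0\le K<m.
\]
Given $r$, let $K=\hat K(\C_r^c)$. If $K<m$, then $r\ge S_{[K+1]}$, so $\nc(\C_r)\le Z(\C_r^c)\le Z(A_K)$. If $K=m$, then $\nc(\C_r)\le(K+1)/(m+1)$ trivially. In both cases \eqref{eq:count} finishes the proof.
\end{proof}

For a fixed source with $Q(\C)\geq 1-\alpha$, part~1 gives \eqref{eq:new}. When there are finitely many atoms, the boundary count can be bounded in advance.

\begin{corollary}[Atomic Sources]\label{cor:atomic}
Assume \ref{A1} and \ref{A2} in the quadratic case. Let $\X$ have $M$ points, and let $P_n$ give no mass to affine hyperplanes. Let $\C$ be fixed or of the form $\C_{\hat r}$, with $\hat Q(\C)\ge1-\alpha$ almost surely. Put $a=\alpha+M/(m+1)$. If $d=1$ and $\C$ consists of consecutive atoms, one may put $a=\alpha+3/(m+1)$. Then $\E[\nc(\C)]\le a$, and $\nc(\C)\le a+\varepsilon(a,\delta)$ with probability at least $1-\delta$.
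\end{corollary}

\begin{proof}
Join the atom $x$ to the index $j$ when $x\in D_j$. If $x,x'\in D_j$, then $\langle x-x',Y_j\rangle=\hat\varphi(x)-\hat\varphi(x')$. Summing along a cycle of this bipartite graph gives $\sum_l\langle x_{i_l}-x_{i_{l+1}},Y_{j_l}\rangle=0$, with distinct indices $j_l$ and nonzero coefficient vectors. There are finitely many such equations, and each has probability zero. So the graph is almost surely a forest and has at most $m+M-1$ edges. Every index has degree at least one, hence $\hat B(\C)\le M-1$.

For $d=1$ the replicates are distinct and their cells are ordered. At most one cell crosses each end of $\C$, so $\hat B(\C)\le2$.

Write $b$ for the applicable bound on $\hat B(\C)$. By \eqref{eq:count}, $\hat K(\C^c)\le\lfloor\alpha m\rfloor+b$. A fixed $\C$ is a sublevel set of $s=\operatorname{dist}(\cdot,\C)$. If $a<1$, apply Theorem~\ref{th:moments}(2), Lemma~\ref{lem:tail} and \eqref{eq:sandwich}. If $a\geq1$ there is nothing to prove.
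\end{proof}

\begin{remark}
The simulations of \citet{vds} use $m=1000$, $\alpha=0.1$ and a grid of up to $M=100$ atoms. For $\delta=0.05$, the right side of \eqref{eq:old} then exceeds $0.34$, and their uniform bound (Proposition~3.1 there) is $0.186$. Corollary~\ref{cor:atomic} gives $0.134$ on the line. For the calibrated region, Theorem~\ref{th:main} gives $0.131$ in every dimension and for every source.
\end{remark}

\section{Boundary Term and Data-Driven Choices}\label{sec:choices}

\subsection{Size of the Boundary Term}

The count $\hat B$ is observed, so Theorem~\ref{th:main} can be used without estimating it. The following result gives its order when $P_n$ has a bounded density. It needs no lower bound on the density and no regularity of the transport map. Counting the places where a convex function has a large subdifferential is an idea also used by \citet{cdm}.

\begin{proposition}[Bound on the Boundary Count]\label{pr:boundary}
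Assume \ref{A1} and \ref{A2} in the quadratic case, with $m\ge3$. Let $P_n$ be supported in a cube of side $L$ and have density at most $f_{\max}$, and let $s$ be $1$-Lipschitz. Then
\[
\int_\R\frac{\E\hat B(\C_r)}{m}\,dr\le\eta_m:=\kappa\Big(\frac{\ln m}{m}\Big)^{1/d},
\]
where $\kappa$ depends only on $d$, $f_{\max}L^d$ and $\Delta=\diam\X$. If moreover the law of $s$ under $\hat Q$ almost surely has density at most a constant $g$, then $\E\sup_r\hat B(\C_r)/m\le2\sqrt{2g\eta_m}$.
\end{proposition}

\begin{proof}
Let $u(y)=\max_{x\in\X}\{\langle x,y\rangle-\hat\varphi(x)\}$, so that $D_j\subset\partial u(Y_j)$. Cut the cube into $N^d$ equal subcubes and put $h=dL/N$. For the center $z$ of a subcube, let
\[
\omega(z)=\sum_{l=1}^d\{u(z+he_l)+u(z-he_l)-2u(z)\}.
\]
Subtract from $u$ a supporting affine function at $z$. The difference is convex and nonnegative, and it is at most $\omega(z)$ at the points $z\pm he_l$. Hence it is at most $\omega(z)$ on the $\ell_1$-ball of radius $h$ about $z$. This ball contains $y\pm he_l/2$ for every $y$ in the subcube. So the subgradients of the difference at $y$ have coordinates of size at most $2\omega(z)/h$, and $\diam\partial u(y)\le4\sqrt d\,\omega(z)/h$.

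Each of the $N^{d-1}$ rows of centers in direction $e_l$ splits into at most $d$ progressions of step $h$. Along a progression the second differences telescope to at most $h\Delta$. Thus $\sum_z\omega(z)\le d^2N^{d-1}h\Delta$. If $\nu$ is the largest number of replicates in a subcube, we get
\[
\sum_{j=1}^m\diam D_j\le4d^{5/2}\Delta N^{d-1}\nu .
\]
Jensen's inequality and the binomial generating function give
\[
\E\nu\le\ln\E e^\nu\le d\ln N+(e-1)mf_{\max}L^dN^{-d}.
\]
With $N=\lceil(m/\ln m)^{1/d}\rceil$ and a suitable $\kappa$, this yields $\E\sum_j\diam D_j\le m\eta_m$. The first claim follows because $\int\hat B(\C_r)\,dr=\sum_j(\max_{D_j}s-\min_{D_j}s)$.

A cell counted by $\hat B(\C_r)$ either has diameter larger than $\tau$ or lies in $\{|s-r|\le\tau\}$. By \eqref{eq:mass}, $\hat B(\C_r)\le\tau^{-1}\sum_j\diam D_j+2g\tau m$ for all $r$. Take $\tau=\sqrt{\eta_m/(2g)}$.
\end{proof}

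\subsection{Data-Driven Sources}\label{sec:fitted}

\citet{vds} adapt the source to the shape of the replicates by fitting a Beta law. Problem \eqref{eq:source} adapts it nonparametrically. The next result gives two such rules to which Theorem~\ref{th:main} applies unchanged.

\begin{proposition}[Regular Penalties]
Let $Q_0$ have support $\X$. The following penalties are regular.
\begin{enumerate}
\item $H(Q)=\lambda\,\mathrm{KL}(Q\,\|\,Q_0)$, with $\lambda>0$.
\item $H(Q)=0$ if $\rho_1Q_0\le Q\le\rho_2Q_0$ and $H(Q)=\infty$ otherwise, with $0<\rho_1<1<\rho_2<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both penalties are convex and weakly lower semicontinuous.

In case 1, the Gibbs variational formula gives $\Lambda(\psi)=\lambda\ln\int e^{\psi/\lambda}dQ_0$, which is strictly increasing. Put $a=e^{\psi/\lambda}$ and $b=e^{\chi/\lambda}$. Let $w$, $p$ and $q$ be the $Q_0$-integrals of $a\wedge b$, $(a-b)_+$ and $(b-a)_+$. Then \eqref{eq:submod} reads $w(w+p+q)\le(w+p)(w+q)$, which holds since $pq\ge0$.

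In case 2, $\psi\le\chi$ implies $\Lambda(\chi)\ge\Lambda(\psi)+\rho_1\int(\chi-\psi)\,dQ_0$, so $\Lambda$ is strictly increasing. With $\beta(z)=\max(\rho_1z,\rho_2z)$ we have
\[
\Lambda(\psi)=\min_{t\in\R}\Big\{t+\int\beta(\psi-t)\,dQ_0\Big\}.
\]
Indeed, every $t$ gives an upper bound. Equality holds for the density that equals $\rho_2$ on $\{\psi>t\}$ and $\rho_1$ on $\{\psi<t\}$, with $t$ and the value on $\{\psi=t\}$ chosen to give total mass one. Convexity of $\beta$ gives, pointwise,
\[
\beta\big((\psi\wedge\chi)-(t\wedge t')\big)+\beta\big((\psi\vee\chi)-(t\vee t')\big)\le\beta(\psi-t)+\beta(\chi-t').
\]
Integrating with the optimal $t$ and $t'$ for $\psi$ and $\chi$ proves \eqref{eq:submod}.
\end{proof}

\begin{remark}
Other choices can be paid for by a union bound. Suppose that $(\X,c,H,s)$ is selected from a countable list whose entries carry fixed positive weights $w_l$ with sum one. The high-probability bounds then hold with $w_l\delta$ in place of $\delta$, where $l$ is the selected entry. This covers the selection of $M$ or $\lambda$ from a grid, and a Beta fit with rounded parameters.
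\end{remark}

\section{Finite-Sample Examples}\label{sec:examples}

All examples use the quadratic cost.

\subsection{The Real Line}

Let $P_n$ be continuous. In the setting of Remark~\ref{rem:line}, $\J(\C)=[Y_{(j)},Y_{(l)}]$ with $j=\lceil mV_{a-1}\rceil$ and $l=\lceil mV_b\rceil$. If $j<l$, then $\hat K(\C^c)$ equals $K=m+1-(l-j)$, and $Z(\C^c)=\nc(\C)$ has the $\mathrm{Beta}(K,m+1-K)$ law \citep{wilks}. Its moments are $\mu_k(K-1)$. So Theorem~\ref{th:moments} is sharp up to one replicate, and the order $m^{-1/2}$ in Theorem~\ref{th:main} cannot be improved.

\begin{remark}
The same example shows why the dependence on $\delta$ in \eqref{eq:new} must involve $m$ rather than $\sum_iq_i^2$. Let $P_n$ be uniform on $[-1/2,1/2]$, let $q_i=1/M$, and let $\C$ be the central set. Then $f_{\min}=1$ and $A(g_i)=0$. The gap $g_i$ is the distance from the $i$th population quantile interval to the nearer end of the population interval, so it takes each value $0,1/M,2/M,\dots$ at most twice. The middle term of \eqref{eq:old} is therefore at most $4/M+\sqrt{8\pi/m}$.

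Fix $m$ with $\alpha+\sqrt{8\pi/m}<1$, put $\delta=1/M$, and let $M\to\infty$. The right side of \eqref{eq:old} stays bounded away from one while $\delta\to0$. But $\nc(\C)$ has one of finitely many laws, and each charges every neighborhood of one. Hence \eqref{eq:old}, read as a statement about the random variable $P_n(\J^c)$, fails when $M$ is very large compared with $m$.
\end{remark}

\subsection{The Plane}

\paragraph{A continuous source.}
Let $Q$ be uniform on the unit disc, let $\C$ be the concentric disc of mass $1-\alpha$, and let $P_n$ be uniform on the unit circle. On the disc, $\hat\varphi$ is a maximum of affine functions with slopes $Y_j$; see the proof of Lemma~\ref{lem:potential}. So $\J(\C)$ lies in the convex hull of the replicates, and $\nc(\C)=1$ for every $m$. For a standard Gaussian $P_n$, by contrast, Theorems~\ref{th:asym} and~\ref{th:main} give $\nc(\C)\to\alpha$ in probability as $m\to\infty$.

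Thus for a continuous source the law of $\nc(\C)$ depends on $P_n$, and no nontrivial bound can depend on $Q$, $\C$ and $m$ alone. In the circle example the boundary term detects the failure, and calibration responds by returning the whole plane.

\paragraph{An atomic source.}
Keep $P_n$ uniform on the circle. Let $\X$ consist of the origin and $M-1$ equally spaced unit vectors $x_i$, with $\C=\{0\}$ and $Q(\C^c)<1/m$. Every $D_j$ contains the origin, and every $x_i$ belongs to some $D_j$. Hence
\[
\J(\C)=\big\{y:\langle x_i,y\rangle\le\max_j\langle x_i,Y_j\rangle\text{ for all }i\big\}.
\]
By exchangeability, $(m+1)\E[\nc(\C)]$ is the expected number of points, among $m+1$, that maximize some $\langle x_i,\cdot\rangle$. Cut the circle into $M-1$ equal arcs centered at the $x_i$. Each occupied arc contains such a point, so
\[
\E[\nc(\C)]\ge\frac{M-1}{m+1}\Big(1-e^{-(m+1)/(M-1)}\Big).
\]
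Since $Q(\C^c)$ can be arbitrarily small, the term $M/(m+1)$ in Corollary~\ref{cor:atomic} has the right order and the right leading constant.

\paragraph{An unrestricted choice of source.}
On the line, any data-driven pair $(Q,\C)$ is harmless, by the Dvoretzky--Kiefer--Wolfowitz inequality \citep[Proposition~3.1]{vds}. This is false in the plane. Let $P_n$ have a density and let $m\ge2$. For $j\geq2$ put $x_j=(Y_j-Y_1)/|Y_j-Y_1|$, and let $\C=\{x_2,\dots,x_m\}$. Let $Q$ give mass $1/m$ to each $x_j$ and spread the rest uniformly over the unit circle. Up to a constant, the optimal potential is $\hat\varphi(x)=\langle x,Y_1\rangle$. Here $Q(\C)=1-1/m$ and $\hat B(\C)=1$, yet $\J(\C)$ is a union of rays and $\nc(\C)=1$. Some restriction on the data-driven choices is therefore necessary.

\section{Conclusion and Open Questions}\label{sec:concl}

The image of a set under an empirical optimal potential depends on all replicates, yet its true mass can exceed its empirical mass only by about as much as that of a fixed set. This gives finite-sample coverage bounds for discrete, continuous and fitted sources in every dimension. The cost and the spaces are arbitrary, so the bounds also hold on Riemannian manifolds, the second extension proposed by \citet{vds}.

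Several points remain open. We obtain the moments of a Beta law as upper bounds, but we do not know whether stochastic domination holds. Nor do we know whether the term $\ln m$ in Theorem~\ref{th:main}(3) is needed, or whether the rates in Proposition~\ref{pr:boundary} are optimal. Sources with unbounded support are not covered. Finally, a finite-sample statement about $\theta_0$ from bootstrap replicates would also need a bound on the bootstrap error over these regions, which need not be convex.

\appendix
\section{Proofs}

The definition of the $c$-transform gives
\begin{equation}\label{eq:lattice}
(\psi\wedge\chi)^c=\psi^c\wedge\chi^c,\qquad(\psi\vee\chi)^c\ge\psi^c\vee\chi^c .
\end{equation}
Together with \eqref{eq:submod}, this shows that $F(\psi\wedge\chi)+F(\psi\vee\chi)\le F(\psi)+F(\chi)$.

\subsection{Proof of Lemma~\ref{lem:potential}}

\begin{proof}
\emph{Existence.} For $v\in\R^m$ let $\psi_v(x)=\max_j\{v_j-c(x,Y_j)\}$. Given $\psi$, take $v_j=\psi^c(Y_j)$. Then $\psi_v\le\psi$ and $\psi_v^c(Y_j)=v_j$. Hence $F(\psi_v)\le F(\psi)$, with strict inequality unless $\psi=\psi_v$.

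Let $\bar c=\max_{x,j}|c(x,Y_j)|$. We have $|v_j-v_l|\le2\bar c$. After a shift that makes $\psi_v(x_0)=0$, this gives $\|v\|_\infty\le3\bar c$. So the minimizers of $F$ that vanish at $x_0$ form a nonempty compact set $\Psi\subset C(\X)$, and they all have the form $\psi_v$. By submodularity of $F$, the set $\Psi$ is closed under $\wedge$.

Fix a probability measure $\nu_0$ with support $\X$, and let $\hat\psi$ minimize $\int\psi\,d\nu_0$ over $\Psi$. For every $\psi\in\Psi$ we must have $\hat\psi\wedge\psi=\hat\psi$. So $\hat\psi$ is the smallest element of $\Psi$.

\emph{Measurability.} The value $\min F$ is continuous in the replicates. So the nonempty compact sets $\{v:\|v\|_\infty\le3\bar c,\ \psi_v\in\Psi\}$ form a locally bounded correspondence with closed graph. The measurable maximum theorem \citep[Theorem~18.19]{ab} then shows that $\hat\psi$ is Borel. For compact $A$, the relation $y\in\partial\hat\psi(A)$ means $\min_{x\in A}\{c(x,y)+\hat\psi(x)\}=\hat\psi^c(y)$, which is jointly Borel in $y$ and the replicates. Open sets are countable unions of compact sets, so the same holds for them.

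\emph{Optimality.} The functionals $\Lambda$ and $\Xi(\psi)=-m^{-1}\sum_j\psi^c(Y_j)$ are convex and continuous on $C(\X)$. Fenchel--Rockafellar duality \citep[Theorem~1.9]{villani} gives
\[
-\min(\Lambda+\Xi)=\min_Q\{\Lambda^*(Q)+\Xi^*(-Q)\},
\]
where $Q$ runs over signed measures. Since $H$ is convex and lower semicontinuous, $\Lambda^*$ equals $H$ on $\mathcal P(\X)$ and is infinite elsewhere. By \eqref{eq:kant}, $\Xi^*(-Q)=W_c(Q,\hat P_n)$ on $\mathcal P(\X)$. So \eqref{eq:source} has a solution, and every solution satisfies
\[
W_c(\hat Q,\hat P_n)=-F(\hat\psi)-H(\hat Q)\le\frac1m\sum_j\hat\psi^c(Y_j)-\int\hat\psi\,d\hat Q .
\]
Thus $\hat\psi$ attains the supremum in \eqref{eq:kant}, and optimal couplings are concentrated on $\{(x,y):x\in D_{\hat\psi}(y)\}$. Each replicate therefore receives its mass $1/m$ from its own cell, which gives \eqref{eq:mass}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}}

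\begin{proof}
Let $F_I$ and $F_{I'}$ be the functionals \eqref{eq:dual} of the two samples. Put $\kappa=\max(\psi'-\psi)$, and let $\mathcal M$ be the set where this maximum is attained. For all $x$ and $y$,
\begin{equation}\label{eq:split}
c(x,y)+\psi(x)+\kappa=\{c(x,y)+\psi'(x)\}+\{\kappa-\psi'(x)+\psi(x)\}.
\end{equation}
The first bracket is minimal exactly on $D_{\psi'}(y)$. The second is nonnegative and vanishes exactly on $\mathcal M$. If these two sets meet, then $D_\psi(y)=D_{\psi'}(y)\cap\mathcal M$. It therefore suffices to find an $i\in I'\setminus I$ such that $D_{\psi'}(y_i)$ meets $\mathcal M$.

Suppose there is none. Then \eqref{eq:split} and compactness give $\psi^c(y_i)+\kappa>(\psi')^c(y_i)$ for all $i\in I'\setminus I$. Choose $\tau>0$ so small that $\chi=\psi+\kappa-\tau$ still satisfies $\chi^c(y_i)\ge(\psi')^c(y_i)$ for these $i$. By \eqref{eq:lattice},
\begin{align*}
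(\chi\wedge\psi')^c(y_i)&=(\psi')^c(y_i),&&i\in I'\setminus I,\\
(\chi\vee\psi')^c(y_i)&\ge\chi^c(y_i),&&i\in I\setminus I',\\
(\chi\wedge\psi')^c(y_i)+(\chi\vee\psi')^c(y_i)&\ge(\psi')^c(y_i)+\chi^c(y_i),&&i\in I\cap I'.
\end{align*}
Summing over $i$ and using \eqref{eq:submod}, we obtain
\[
F_{I'}(\chi\wedge\psi')+F_I(\chi\vee\psi')\le F_{I'}(\psi')+F_I(\chi)=\min F_{I'}+\min F_I .
\]
Put $h=(\psi'-\chi)_+$. It follows that $\chi\wedge\psi'=\psi'-h$ minimizes $F_{I'}$ and that $\chi\vee\psi'=\chi+h$ minimizes $F_I$. Shift both functions to vanish at $x_0$. Since $\psi'$ and $\psi$ are the smallest such minimizers,
\[
\psi'-h+h(x_0)\ge\psi'\qquad\text{and}\qquad\psi+h-h(x_0)\ge\psi .
\]
So $h$ is constant. As $h=\tau$ exactly on $\mathcal M$, we get $\mathcal M=\X$. But then $D_{\psi'}(y_i)$ meets $\mathcal M$ for every $i$ in the nonempty set $I'\setminus I$, a contradiction.
\end{proof}

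\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
The case $k=1$ gives $\E Z\le a$. Put $N=m+1$ and
\[
f(x)=\ln\frac{Na+x}{t(N+x)},\qquad x\ge0 .
\]
By Markov's inequality, $\PP(Z\ge t)\le\mu_k(K)t^{-k}\le\exp\sum_{l=0}^{k-1}f(l)$. The function $f$ increases and vanishes at $x^*=N(t-a)/(1-t)$. Hence $f(l)\le\int_l^{(l+1)\wedge x^*}f$ for $l<x^*$. With $k=\lceil x^*\rceil$,
\[
\sum_{l=0}^{k-1}f(l)\le\int_0^{x^*}f(x)\,dx=-N\kl(a,t).
\]
The integral is evaluated using $N+x^*=N(1-a)/(1-t)$ and $Na+x^*=t(N+x^*)$.

Finally, $\kl(a,t)=\int_a^t\frac{z-a}{z(1-z)}\,dz$ is at least $2(t-a)^2$ and at least $(t-a)^2/(2t)$. So $\kl(a,t)\ge\ell$ at $t=a+\varepsilon(a,\delta)$, provided that this value is less than one. Otherwise the last claim is trivial.
\end{proof}

\end{document}
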